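\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{When is mean-field forward-backward control a large-population limit?\\ Duality and classification for Lipschitz systems with random jumps and impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\quad We study when the control problem for a mean-field forward-backward system describes a large cooperative population. The system is decoupled, with a scalar backward equation, random jumps in progressive structure and impulses at deterministic dates. Its coefficients are deterministic and Lipschitz in the state, and the cost of $y_0$ is convex. We prove that the optimal cost of $n$ agents converges, at an algebraic rate, to the value of a zero-sum game. In this game an opponent chooses the adjoint process of the backward equation, knowing only the past of the plan. The mean-field problem is the same game against an opponent who knows the whole plan. We then find all $C^1$ Lipschitz aggregators $\Gamma(y,E[y],z,E[z])$ of a recursive cost for which the two values agree for every horizon, forward system and forward cost. They are the concave members of three explicit families. For a class of systems whose means satisfy closed equations, the limit is given by the viscosity solution of a first-order Hamilton--Jacobi equation. An example is solved explicitly.

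\vspace{2mm}\noindent\textbf{Keywords.}\quad Mean-field Control, Forward-backward System, Progressive Structure, Large Population, Duality.

\section{Introduction}

Mean-field control is meant to describe a planner who steers many interacting agents. For forward dynamics this interpretation is a theorem. Carmona and Delarue \cite{CD} proved convergence of the optimal costs under convexity, and Lacker \cite{La} and Djete, Possama\"i and Tan \cite{DPT} removed the convexity. Munoz \cite{Mu} recently found optimal rates for Lipschitz mean-field costs.

Agents with recursive preferences lead to forward-backward systems, for which the main tool is the maximum principle. Tang and Li \cite{TL} studied the maximum principle with jumps. Song, Tang and Wu \cite{STW} introduced the progressive structure, in which the control reacts to a jump when it occurs. Wu and Zhang \cite{WZ} treated forward-backward systems with impulses. Chen, Du, Huang and Wu \cite{CDHW} combined these features with mean-field interaction and obtained a maximum principle with a continuous part, a jump part and an impulse part. For recent work on mean-field forward-backward control see \cite{SZ,Hu}. Particle limits of uncontrolled backward equations were established in \cite{BDLP,LT,GHW}.

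This leaves the question whether the problem solved by such a maximum principle is the limit of the planner's problem. There is an obstruction that forward systems do not have. The backward state is a conditional expectation of the future. A finite population can make its future empirical mean random, and the backward state then averages over several outcomes. The mean-field problem allows only one outcome. We determine the limit, and we determine the recursive preferences for which this difference never matters.

The main contributions are the following.
\begin{itemize}
\item[(i)] \emph{Duality (Theorem \ref{dual}).} Let $\cL(\pi,q)$ be the Lagrangian that attaches a multiplier $q$ to the backward equation. The mean-field value is $V=\inf_\pi\sup_q\cL(\pi,q)$. The $n$-agent values converge at an algebraic rate to $\max_{\mathbf q}\inf_\pi\cL(\pi,\mathbf q(\pi))$, where $\mathbf q$ runs over nonanticipating rules. This formula uses only the probability space of one agent. It gives a necessary and sufficient condition for a mean-field control to be asymptotically optimal.
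\item[(ii)] \emph{Classification (Theorem \ref{class}).} Consider a recursive cost with a $C^1$ Lipschitz aggregator $\Gamma(y,\bar y,z,\bar z)$, where bars denote means. The $n$-agent values converge to $V$ for every horizon, forward system and forward cost if and only if $\Gamma$ is concave and lies in one of three families. The first is defined by the hypotheses of the comparison theorem of Buckdahn, Li and Peng \cite{BLP}. The second is affine in $(y,z)$. The third depends on $(z,\bar z)$ through $z-\theta\bar z$, subject to a sharp inequality between $\theta$, $\Gamma_y$ and $\Gamma_{\bar y}$.
\item[(iii)] \emph{A Hamilton--Jacobi equation (Theorem \ref{HJ}).} For a class of systems with closed mean equations, the limit is given by the viscosity solution of an equation in the mean and the adjoint variable. In an explicit example it differs from $V$ exactly beyond a critical horizon, which is shorter for progressive than for predictable controls.
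\end{itemize}
Compared with \cite{CDHW}, we allow a vector forward state and nonconvex control sets. On the other hand we require deterministic coefficients and impulse dates, Lipschitz costs, bounds that are uniform in the control, and a convex cost of $y_0$.

Several ideas come from elsewhere. That a planner may strictly prefer a lottery goes back to Diamond \cite{Di}. Multipliers serve as state variables in Marcet and Marimon \cite{MM} and in Dumas, Uppal and Wang \cite{DUW}. The link between controlled martingales and differential games is known from games with incomplete information \cite{CR}. Building a mean-field control from each realization of a particle system is also the strategy of \cite{Mu}, where the recoupling uses optimal transport. We resample labels with a smooth kernel, which lets us keep the martingale structure of the backward equation.

Section 2 contains preliminaries and Section 3 formulates the problems. Section 4 reduces the population to finite trees. Sections 5 and 6 prove the duality and the classification. Section 7 gives the applications.

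\section{Preliminaries}

Fix $T>0$ and a finite nonzero measure $\lambda$ on a standard Borel space $\cE$. A \emph{noise pair} $(B,N)$ consists of a scalar Brownian motion and an independent Poisson random measure with intensity $\dd t\,\lambda(\dd e)$. Put $\nu=P\otimes\dd t\otimes\lambda$ and $\mu=P(\dd\omega)N(\omega,\dd t,\dd e)$. As in \cite{STW,CDHW}, the integral of a progressive field against $\tilde N$ is its integral against $N$ minus the compensator. It depends only on the $\mu$-class of the field.

\begin{lemma}\label{pair}
Consider the augmented filtration of finitely many independent noise pairs, one of which is $(B,N)$. Let $U$ be a nonempty Borel subset of a Euclidean space. For each progressive $U$-valued field $u(t,e)$ there are predictable $U$-valued fields with $u=u^{\rm c}$ $\nu$-a.e.\ and $u=u^{\rm j}$ $\mu$-a.e. Every predictable pair $(u^{\rm c},u^{\rm j})$ arises in this way.
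\end{lemma}
\begin{proof}
It is enough to treat bounded real $u$: apply $\arctan$ to each coordinate, and at the end replace values outside $U$ by a fixed point. Take $u^{\rm c}=\limsup_k k\int_{(t-1/k)^+}^t u\,\dd s$. The compensator of $\iint uN$ is continuous. By the representation theorem \cite{TL}, the martingale $\iint u\tilde N$ is a sum of integrals of predictable fields. Comparing jumps shows that its integrand against $\tilde N$ equals $u$ $\mu$-a.e. Conversely, use $u^{\rm j}$ on the optional set of jump times and $u^{\rm c}$ elsewhere.
\end{proof}

A \emph{base} is a product $\Omega^0\times\Omega^1$ of filtered probability spaces, with the usual augmentation, carrying a noise pair relative to its filtration. A bar denotes integration over $\Omega^1$. It preserves predictability and is a contraction for each norm $\|\cdot\|_p$ of $L^p(P)$. We use four kinds of bases.
\begin{itemize}
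\item In the \emph{mean-field base}, $\Omega^0$ is a point and $\Omega^1$ is the canonical space of $(B,N)$. The bar is the expectation.
\item In the \emph{$n$-agent base}, $\Omega^0$ carries independent pairs $(B^i,N^i)_{i\le n}$ with their filtration $(\F^n_t)$. The space $\Omega^1=\{1,\dots,n\}$ is uniform and known at time $0$, and $(B,N)=(B^i,N^i)$ at the point $i$. The bar is the average over the agents.
\item In a \emph{tree}, $\Omega^1$ is the canonical space of $(B,N)$ and $\Omega^0$ is finite, with a right-continuous filtration $(\F^0_t)$. We allow $\F_0^0$ to be nontrivial. The points of $\Omega^0$ are called branches.
\item In a \emph{lottery base}, $\Omega^1$ is again the canonical space, and $\Omega^0$ carries finitely many independent uniform variables revealed at deterministic dates. We call them the public variables.
\end{itemize}
We write $M^2$ for the predictable processes with $E\int_0^T|z|^2\dd t<\infty$.

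\section{Statement of the problem}

Fix dates $0<\tau_1<\dots<\tau_r\le T$, possibly none, a nonempty bounded Borel set $\mathcal K\subset\R$, vectors $x_0,G_j\in\R^d$ and numbers $H_j$. A \emph{control} on a base consists of a predictable $U\times U$-valued field $v=(u^{\rm c},u^{\rm j})$ and $\F_{\tau_j}$-measurable impulses $\eta_j\in\mathcal K$. Write $\Lambda=(x,y,z)\in\R^d\times\R\times\R$. The coefficients $b,\sigma,\gamma,c$ are functions of $(t,x,\bar x,u,e)$, and $g,l,f$ are functions of $(t,\Lambda,\bar\Lambda,u,e)$.

\medskip\noindent\textbf{Assumption (H).}

$\bullet$ $b,\sigma,\gamma,c,g,l,f$ are deterministic, Borel and continuous in $u$. They are uniformly Lipschitz in the state variables and their means, and uniformly bounded when these vanish.

$\bullet$ $h(x,\bar x)$ and $\varphi(x,\bar x)$ are Lipschitz, $\phi(y)$ is convex and Lipschitz, and the $\psi_j$ are bounded and continuous on $\mathcal K$.

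\medskip Assumption (H) is in force throughout. Constants $C$ depend only on these data, and never on the base or the control. Showing only the control argument, set
\begin{gather*}
\mathsf b=\int_\cE\big(b(u^{\rm c})+\gamma(u^{\rm j})\big)\dd\lambda,\qquad \mathsf s=\int_\cE\sigma(u^{\rm c})\dd\lambda,\qquad \mathsf c=\gamma(u^{\rm j})+c(u^{\rm j}),\\
\mathsf g=\int_\cE g(u^{\rm c})\dd\lambda,\qquad \mathsf l=\int_\cE\big(l(u^{\rm c})+f(u^{\rm j})\big)\dd\lambda .
\end{gather*}
With left limits in the integrands, the state equations are
\begin{align}
x_t&=x_0+\int_0^t\mathsf b\,\dd s+\int_0^t\mathsf s\,\dd B_s+\int_0^t\!\!\int_\cE\mathsf c\,\tilde N(\dd s,\dd e)+\sum_{\tau_j\le t}G_j\eta_j,\label{fw}\\
y_t&=h(x_T,\bar x_T)+\int_t^T\mathsf g\,\dd s-\sum_{\tau_j>t}H_j\eta_j-\int_t^Tz_s\dd B_s-(M_T-M_t),\label{bw}
\end{align}
where $M$ is a square-integrable martingale orthogonal to $B$, with $M_0=0$. The cost is
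\begin{equation}\label{cost}
J(v,\eta)=E\Big[\int_0^T\mathsf l\,\dd t+\varphi(x_T,\bar x_T)+\sum_j\psi_j(\eta_j)\Big]+\phi(E[y_0]).
\end{equation}

\noindent\textbf{Problem (MF).} Minimize $J$ on the mean-field base. The infimum is denoted by $V$.

\medskip\noindent\textbf{Problem ($n$).} On the $n$-agent base, minimize the cost $J_n$ obtained from \eqref{cost} by replacing $\phi(E[y_0])$ with $\frac1n\sum_i\phi(y_0^i)$. The infimum is denoted by $V_n$.

\begin{remark}\rm
By Lemma \ref{pair}, Problem (MF) has the state equation and the cost of the progressive problem in \cite{CDHW}. In Problem ($n$) the planner observes all noises. As in \cite{LT}, $z^i$ is the integrand of $y^i$ against $B^i$, and the other martingale terms are contained in $M^i$. The predictable structure is the restriction $u^{\rm c}=u^{\rm j}$. All constructions below preserve this restriction, so Sections 4--6 hold for it as well.
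\end{remark}

Let $\hat x,\hat y$ be c\`adl\`ag, adapted and bounded in $L^2$, and let $\hat z\in M^2$. Insert $\hat\Lambda=(\hat x,\hat y,\hat z)$ into \eqref{fw}--\eqref{bw}, using in the last two terms of \eqref{bw} some $z'\in M^2$ and some square-integrable martingale $\hat M$ orthogonal to $B$. Let $r^x_t,r^y_t$ be the differences of the two sides. We call $\hat\Lambda$ an \emph{$\varepsilon$-solution} if $z',\hat M$ can be chosen so that
\[
\sup_t\|r^x_t\|_2+\sup_t\|r_t^y\|_{3/2}+\Big\|\int_0^T|z'-\hat z|\,\dd t\Big\|_{3/2}\le\varepsilon .
\]

\begin{lemma}\label{stab}
For each control on each base, \eqref{fw}--\eqref{bw} has a unique square-integrable solution. The variables $\sup|x|$, $\sup|y|$, $\int_0^Tz^2\dd t$ and $[M]_T$ have $L^p$ norms at most $C_p$ for every $p<\infty$. Every $\varepsilon$-solution satisfies
\[
\sup_t\|x_t-\hat x_t\|_2+\sup_t\|y_t-\hat y_t\|_{3/2}+\Big\|\int_0^T|z-\hat z|\,\dd t\Big\|_{3/2}\le C\varepsilon .
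\]
In particular the cost evaluated along $\hat\Lambda$ is within $C\varepsilon$ of the true cost.
\end{lemma}
The proof is in Appendix A.

\section{Approximation by trees}

Let $V^*$ be the infimum of $J$ over all trees and all controls on them. It is finite, and $V^*\le V$.

\begin{lemma}\label{disc}
On a fixed base, $J$ is continuous for convergence of controls in measure. Every control on a lottery base has cost at least $V^*$.
\end{lemma}
\begin{proof}
If $(v^k,\eta^k)\to(v,\eta)$ in measure, dominated convergence shows that the solution for $(v,\eta)$ is an $o(1)$-solution for $(v^k,\eta^k)$ and that the costs evaluated along it converge. Lemma \ref{stab} gives the first claim.

Let $\zeta$ be the vector of public variables, let $\theta$ be an independent copy, and put $\zeta^k=2^{-k}(\lfloor2^k\zeta\rfloor+\theta)$ coordinatewise. Then $\zeta^k$ is uniform and tends to $\zeta$. Regard the control as a measurable function of $\zeta$ with values in a separable space of convergence in measure. By Lusin's theorem, its value at $\zeta^k$ tends in measure to its value at $\zeta$. Along a subsequence this holds for almost every fixed $\theta$. For such $\theta$ we have controls on the trees generated by the first $k$ binary digits of each coordinate. The other digits are independent of this tree, so the solution on the tree is also the solution on the lottery base. Now use the first claim.
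\end{proof}

\begin{lemma}\label{upper}
We have $V_n\le V^*+Cn^{-1/2}$. If each agent applies a given control of Problem (MF) to its own noise, then $|J_n-J|\le Cn^{-1/2}$.
\end{lemma}
\begin{proof}
Take a control on a tree whose filtration changes at the dates $0<s_1<\dots<s_m$. By Lemma \ref{disc} we may suppose that $v$ is a deterministic constant near time $0$. For small $\delta$ let $D=[0,\delta]\cup\bigcup_k[s_k-\delta,s_k]$. Generate the branch $\omega^0$ from $B^n$: the increments on the successive intervals of $D$ select the atoms of $\F^0_0,\F^0_{s_1},\dots$ with the correct conditional probabilities. Agent $i<n$ uses the control evaluated at $(\omega^0,B^i,N^i)$, and agent $n$ uses a constant control.

For $i<n$, a superscript $i$ denotes a quantity of the tree solution evaluated at this point. Put $\Xi^i=h^i+\int_0^T\mathsf g^i\dd t-\sum_jH_j\eta_j^i$ and
\[
\hat x^i=x^i,\qquad \hat y^i_t=E[\Xi^i|\F^n_t]-\int_{t\wedge\delta}^t\mathsf g^i\dd s+\sum_{\tau_j\le t}H_j\eta^i_j,\qquad \hat z^i=z^i\one_{D^c},
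\]
and let $\hat\Lambda^n=0$. Take $z'$ and $\hat M$ from the orthogonal decomposition of $E[\Xi^i|\F^n_t]$ with respect to $B^i$. Off $D$ this martingale equals the corresponding martingale of the tree. Hence $z'=z^i$ and $\hat y^i=y^i+\int_0^\delta\mathsf g^i\dd s$ off $D$.

By Cauchy--Schwarz, all time integrals over $D$ have $L^2$ norm at most $C|D|^{1/2}$. Given $\omega^0$, the $\Lambda^i$ with $i<n$ are independent and identically distributed. Their averages therefore differ from the means on the tree by at most $Cn^{-1/2}$ in $L^2(\dd t\otimes P)$, and for $x$ also at each fixed time. Agent $n$ has weight $1/n$. Thus $\hat\Lambda$ is a $C(n^{-1/2}+|D|^{1/2})$-solution. Since $\hat y^i_0=E[y_0]$ for $i<n$, Lemma \ref{stab} gives $|J_n-J|\le C(n^{-1/2}+|D|^{1/2})$. Let $\delta\to0$. For Problem (MF) the same argument works without $D$ and without an exceptional agent.
\end{proof}

For the reverse inequality, the public variables simulate the $n$ agents. A representative agent, driven by its own noise, copies a simulated agent that is close to it and changes this label at each step of a fine grid.

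\begin{lemma}\label{lower}
There is $a>0$, depending only on $d$, such that $V^*\le V_n+Cn^{-a}$.
\end{lemma}
\begin{proof}
We may take $n$ large. Fix an $n$-agent control. In this proof $\av F=\frac1n\sum_iF^i$, and the bar refers to the lottery base built in Step 2. Put
\[
\delta=n^{-1/2},\qquad \epsilon=n^{-a},\qquad R=\epsilon^{-3}.
\]
The letter $K$ denotes constants of the form $C\epsilon^{-p}$, with $p$ depending only on $d$. Finitely many occur, and we choose $a$ so small that $K\delta^{1/8}\le C\epsilon^2$ for all of them. Take a grid $0=t_0<\dots<t_m=T$ containing the impulse dates, with mesh at most $\delta$, with $m\le C/\delta$ and with no impulse in $[0,t_1]$. Let $\Delta_k$ denote the increment over $(t_k,t_{k+1}]$ and put $E_k=E[\,\cdot\,|\F^n_{t_k}]$.

\emph{Step 1: truncation.} By martingale representation, $M^i=\iint k^i\tilde N^i+M^{i,\perp}$, where $M^{i,\perp}$ is an integral against the other agents' noises. The process $Y^i=(x^i,y^i)$ has drift $\alpha^i=(\mathsf b^i,-\mathsf g^i)$, and its integrands against $B^i$ and $\tilde N^i$ are $\beta^i=(\mathsf s^i,z^i)$ and $\kappa^i=(\mathsf c^i,k^i)$. A tilde on one of these vectors means that it is replaced by $0$ where its norm exceeds $R$. Define
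\begin{align*}
A^i_t&=\int_0^t\tilde\alpha^i\dd s+\int_0^t\tilde\beta^i\dd B^i+\int_0^t\!\!\int_\cE\tilde\kappa^i\tilde N^i,\\
L^i_t&=M^{i,\perp}_t+\int_0^tz^i\one_{\{|\beta^i|>R\}}\dd B^i+\int_0^t\!\!\int_\cE k^i\one_{\{|\kappa^i|>R\}}\tilde N^i,\\
X^i_t&=Y^i_0+A^i_t+(0,L^i_t)+\sum_{\tau_j\le t}(G_j,H_j)\eta^i_j .
\end{align*}
Lemma \ref{stab} and the Burkholder--Davis--Gundy inequalities give, for every $p\geq1$,
\begin{equation}\label{mom}
E\av{\sup|X|^p+\sup|Y|^p+\Big(\int_0^T\Big(|\alpha|^2+|\beta|^2+\int_\cE|\kappa|^2\dd\lambda\Big)\dd t\Big)^p+\Big(\sum_k|\Delta_kL|^2\Big)^p}\le C_p .
\end{equation}
The $x$-components of $\alpha^i,\beta^i,\kappa^i$ are bounded by $C(1+\sup|x^i|+\av{\sup|x|})$. Using $\one_{\{|\alpha|>R\}}\le|\alpha|^2/R^2$ and its analogues, we get
\begin{equation}\label{trunc}
E\int_0^T\av{|\alpha_x-\tilde\alpha_x|^2+|\beta_x-\tilde\beta_x|^2+\int_\cE|\kappa_x-\tilde\kappa_x|^2\dd\lambda}\dd t\le CR^{-2}.
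\end{equation}
The $y$-component of $Y^i-X^i$ is bounded by $R^{-1}\int_0^T|\alpha^i|^2\dd t$. Therefore
\begin{equation}\label{XY}
E\av{\sup|X-Y|^2}\le CR^{-2}.
\end{equation}

\emph{Step 2: construction.} Let $\mathbb T=(\R/R\mathbb Z)^{d+1}$. Let $\rho$ be the density on $\mathbb T$ that gives weight $1-\epsilon^{12}$ to a standard mollifier of radius $\epsilon$ and weight $\epsilon^{12}$ to the uniform law. Then $\rho\ge1/K$ and $\|\rho\|_{C^3}\le K$. On the centered fundamental cube, its second moment is at most $C\epsilon^2$ and its fourth moment is at most $C$. Put
\[
\mathsf m_k(\xi)=\av{\rho(\xi-X_{t_k})},\qquad \mathsf w^i_k(\xi)=\frac{\rho(\xi-X^i_{t_k})}{n\,\mathsf m_k(\xi)} .
\]
Define $\check{\mathsf m}_k,\check{\mathsf w}^i_k$ in the same way from $\check X^i_k=X^i_{t_k}+\Delta_kA^i$. Both families of weights sum to $1$, and each weight has $C^2$ norm at most $K/n$.

Let $S_k$ be the increments of the $n$ noise pairs during $(t_k,t_{k+1}]$, realized as a function of a public uniform variable. Reveal $S_0$ at $t_1$ and $S_k$ at $t_k$ for $1\le k<m$. For these $k$, also reveal an independent uniform variable $\zeta_k$ at $t_{k+1}$. This defines a lottery base, whose pair $(B,N)$ is independent of the simulated agents. From $B_{t_1}$ we extract as many independent uniform variables as we need. We call them private, and use each once.

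Using private variables, let $\xi_1\in\R^{d+1}$ be $X^i_{t_1}$ for a uniform index $i$, plus an independent sample of $\rho$ on the fundamental cube. Given $\xi_k$, draw a label $I_k$ with probabilities $\mathsf w_k^i(\xi_k)$ from a private variable. For $k<m$ define, on $[t_k,t_{k+1}]$,
\[
A'^{\,i}_t=\int_{t_k}^t\tilde\alpha^i\dd s+\int_{t_k}^t\tilde\beta^i\dd B+\int_{t_k}^t\!\int_\cE\tilde\kappa^i\tilde N,\qquad \check\xi_k=\xi_k+A'^{\,I_k}_{t_{k+1}} .
\]
Draw a second label $J_k$ with probabilities $\check{\mathsf w}^i_k(\check\xi_k)$, using the sum modulo $1$ of a private variable and $\zeta_k$. This sum is uniform given all public variables, and also uniform given $\F_{t_{k+1}-}$. Set
\[
\xi_{k+1}=\check\xi_k+X^{J_k}_{t_{k+1}}-\check X^{J_k}_k .
\]
Write $\xi(t)=\xi_k+A'^{\,I_k}_t$ and $I=I_k$ on $[t_k,t_{k+1})$, with $\xi(T)=\xi_m$ and $I=I_m$ at $T$. The new control is constant on $[0,t_1]$ and equals $v^{I_k}$ on $(t_k,t_{k+1}]$. At $\tau_j=t_{k+1}$ its impulse is $\eta_j^{J_k}$.

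\emph{Step 3: the laws match.} Given the public variables, the steps $\xi_k\to\check\xi_k\to\xi_{k+1}$ act on $\mathbb T$ by Markov kernels $P_k$ and $Q_k$. The definition of the weights gives $\check{\mathsf m}_kQ_k=\mathsf m_{k+1}$. Fix $\xi$ and let $\chi^i(\cdot)=\rho(\xi-X^i_{t_k}-\cdot)$. Then
\[
\mathsf m_kP_k(\xi)=\av{\overline{\chi(A'_{t_{k+1}})}},\qquad \check{\mathsf m}_k(\xi)=\av{\chi(\Delta_kA)} .
\]
Let $\mathcal A^i_t$ be the integro-differential operator with characteristics $(\tilde\alpha^i_t,\tilde\beta^i_t,\tilde\kappa^i_t)$. The function $\mathcal A^i_t\chi^i$ is bounded by $K$ and is $K$-Lipschitz. It\^o's formula gives
\begin{align}
\chi^i(\Delta_kA^i)&=\chi^i(0)+\int_{t_k}^{t_{k+1}}\mathcal A_t^i\chi^i(A^i_t-A^i_{t_k})\,\dd t+Z^i,\label{ito}\\
\overline{\chi^i(A'^{\,i}_{t_{k+1}})}&=\chi^i(0)+\int_{t_k}^{t_{k+1}}\overline{\mathcal A_t^i\chi^i(A'^{\,i}_t)}\,\dd t .\notag
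\end{align}
The martingale increments $Z^i$ are mutually orthogonal, and $E_k|Z^i|^2\le K\delta$. Moreover $Z^i$ is orthogonal to $\Delta_kL^i$, because their integrands have disjoint supports. Since $\delta/n=\delta^3$, it follows that
\begin{equation}\label{step}
E|\mathsf m_kP_k(\xi)-\check{\mathsf m}_k(\xi)|\le K\delta^{3/2},\qquad E_k|\check{\mathsf m}_k(\xi)-\mathsf m_k(\xi)|^2\le K\delta^2 .
\end{equation}

Let $\mathsf d\le2$ be the largest $L^1(\mathbb T)$ distance, over all $k$, between the conditional density of $\xi_k$ and $\mathsf m_k$, or between that of $\check\xi_k$ and $\check{\mathsf m}_k$. The density of $\xi_1$ is $\mathsf m_1$, and Markov kernels contract $L^1$. Hence $\mathsf d\le\sum_k\|\mathsf m_kP_k-\check{\mathsf m}_k\|_{L^1(\mathbb T)}$. By \eqref{step}, $E\mathsf d\le K\delta^{1/2}$, and so $K\|\mathsf d\|_4\le C\epsilon^2$. For functions $F^i$ on $\mathbb T$ that depend on the public variables,
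\begin{equation}\label{transfer}
\Big|\overline{F^{I_k}(\xi_k)}-\av{\int_{\mathbb T}F(\xi)\rho(\xi-X_{t_k})\dd\xi}\Big|\le K\mathsf d\av{\sup|F|} .
\end{equation}
The same holds for $(J_k,\check\xi_k,\check X_k)$. If $F$ does not depend on $\xi$, the second term on the left is $\av F$. Since $\mathsf d$ does not depend on $k$, we may sum \eqref{transfer} over $k$, or integrate it in time, before applying H\"older's inequality and \eqref{mom}. In particular
\begin{equation}\label{labels}
E\int_{t_1}^T\Big(|\alpha^I|^2+|\beta^I|^2+\int_\cE|\kappa^I|^2\dd\lambda\Big)\dd t+\sum_kE|\Delta_kL^{J_k}|^2\le C,
\end{equation}
and \eqref{trunc} holds along the labels $I$ with the bound $C\epsilon^2$.

\emph{Step 4: the copied increments are almost martingale differences.} Put $\ell_k=\av{|\Delta_kL|^2}^{1/2}$ and $F_k(\xi)=\sum_i\check{\mathsf w}_k^i(\xi)\Delta_kL^i$. Then $\|F_k\|_{C^2}\le K\ell_k$ and $\sum_kE\ell_k^2\le C$. Decompose $\Delta_kL^{J_k}=D^1_k+D^2_k+D^3_k+D^4_k$, where
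\begin{alignat*}{2}
D^1_k&=\Delta_kL^{J_k}-F_k(\check\xi_k),\qquad& D^2_k&=F_k(\check\xi_k)-F_k(\xi_k),\\
D^3_k&=F_k(\xi_k)-D^4_k,& D^4_k&=E_k[F_k(\xi)]\big|_{\xi=\xi_k}.
\end{alignat*}
By the choice of $J_k$, the variable $D^1_k$ is centered given $\F_{t_{k+1}-}$. Since $\xi_k$ does not involve $S_k$, the variable $D_k^3$ is centered given $\F_{t_k-}$. So the step process that jumps by $D^3_k$ at $t_k$ and by $D^1_k$ at $t_{k+1}$ is a martingale orthogonal to $B$.

The function $F_k$ is known at $t_k$. By It\^o's formula, $D^2_k$ is a time integral plus stochastic integrals over one step, with integrands bounded by $K\ell_k$. Thus $E|D_k^2|^2\le K\delta E\ell_k^2$, and every partial sum of the $D^2_k$ has $L^2$ norm at most $K\sqrt\delta$.

For $D^4_k$, write $F_k(\xi)=\av{\chi(\Delta_kA)\Delta_kL}/\check{\mathsf m}_k(\xi)$. Replacing the denominator by $\mathsf m_k(\xi)$ costs at most $K\ell_k|\check{\mathsf m}_k(\xi)-\mathsf m_k(\xi)|$. By orthogonality, only the time integral in \eqref{ito} contributes to the conditional mean of the numerator. With \eqref{step} we get $|D^4_k|\le K\delta(E_k\ell_k^2)^{1/2}$, and so $\sum_k\|D^4_k\|_2\le K\sqrt\delta$.

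Finally, $E|D^1_k|^2+E|F_k(\check\xi_k)|^2=E|\Delta_kL^{J_k}|^2$ and $E|D^3_k|^2\le E|F_k(\xi_k)|^2$. Together with \eqref{labels}, this proves
\begin{equation}\label{D}
\sum_kE\big[|D^1_k|^2+|D^3_k|^2\big]\le C,\qquad \max_{k}\Big\|\sum_{k'\ge k}(D^2_{k'}+D^4_{k'})\Big\|_2\le C\epsilon .
\end{equation}

\emph{Step 5: the agent stays close to its label.} By \eqref{transfer}, the distance on $\mathbb T$ between $\xi_k$ and $X^{I_k}_{t_k}$ has $L^2$ norm at most $C\epsilon$, and $\|X^{I_k}_{t_k}\|_4\le C$. The $x$-components of $\alpha^I,\beta^I,\kappa^I$ have bounded fourth moments, so Kunita's inequality gives $\|\xi^x_k\|_4\le C$. By \eqref{labels} and \eqref{D}, $\|\xi^y_k\|_2\le C$. A coordinate distance on $\mathbb T$ equals the Euclidean one unless the latter exceeds $R/2$. Markov's inequality therefore yields
\[
\|(\xi_k-X^{I_k}_{t_k})^x\|_2\le C(\epsilon+R^{-1}),\qquad \|(\xi_k-X^{I_k}_{t_k})^y\|_{3/2}\le C(\epsilon+R^{-1/3}).
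\]
Both bounds are $O(\epsilon)$.

On $[t_k,t_{k+1})$, $k\ge1$, define $\hat x=\xi^x(t)$, $\hat y=\xi^y(t)+D^3_k$ and $\hat z=z^I$, and put $(\hat x_T,\hat y_T)=\xi_m$. On $[0,t_1)$ define $\hat x=x_0$, $\hat y_t=E[\xi^y_1|\F_t]$ and $\hat z=0$. Each label has conditional probability at most $K/n$. Hence the increments of $A^I$ and $A'^{\,I}$ within a step have $L^2$ norm at most $K\sqrt\delta$, and
\[
\sum_k\int_{t_k}^{t_{k+1}}E\big[|L^{I_k}_t-L^{I_k}_{t_k}|^2+|D^3_k|^2\big]\dd t\le K\delta .
\]
Using also \eqref{XY} and \eqref{transfer}, we obtain
\begin{equation}\label{close}
\sup_{t\ge t_1}\|\hat x_t-x^I_t\|_2+\int_{t_1}^T\|\hat y_t-y^I_t\|_{3/2}\,\dd t+\|\hat y_T-y^I_T\|_{3/2}\le C\epsilon .
\end{equation}
The same bounds hold after taking bars. Moreover, \eqref{transfer} gives
\begin{equation}\label{means}
\sup_{t\ge t_1}\big\|\overline{x_t^I}-\av{x_t}\big\|_2+\Big\|\int_{t_1}^T\big|\overline{\Lambda^I}-\av\Lambda\big|\,\dd t\Big\|_2\le C\epsilon .
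\end{equation}

\emph{Step 6: conclusion.} After $t_1$ let $z'=\tilde\beta^I_y$, and let $\hat M$ consist of $\iint\tilde\kappa^I_y\tilde N$ and the step martingale of Step 4. On $[0,t_1]$ add the orthogonal decomposition of $E[\xi_1^y|\F_t]$. By construction,
\[
r^y_t=\hat y_T-h(\hat x_T,\bar{\hat x}_T)-\int_t^T\big(\mathsf g(\hat\Lambda,\bar{\hat\Lambda})+\tilde\alpha_y^I\one_{\{s>t_1\}}\big)\dd s-\sum_{k\geq1:\,t_{k+1}>t}(D^2_k+D^4_k).
\]
By \eqref{labels},
\[
E\int_{t_1}^T\big(|\alpha^I-\tilde\alpha^I|^{3/2}+|\beta^I-\tilde\beta^I|^{3/2}\big)\dd t\le CR^{-1/2}=C\epsilon^{3/2}.
\]
Time integrals over $[0,t_1]$ are $O(\sqrt\delta)$ in $L^2$. Since $y_T^I=h(x_T^I,\av{x_T})$, the estimates \eqref{D}--\eqref{means} bound $\|r^y_t\|_{3/2}$ and $\|\int|z'-\hat z|\dd t\|_{3/2}$ by $C\epsilon$. Likewise $\|r^x_t\|_2\le C\epsilon$, by \eqref{close}, \eqref{means}, the version of \eqref{trunc} along the labels, and $\|\xi^x_1-x_0\|_2\le C\epsilon$. So $\hat\Lambda$ is a $C\epsilon$-solution.

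We also have $|E\hat y_0-\av{y_0}|\le C\epsilon$. By \eqref{transfer}, \eqref{close} and \eqref{means}, the cost along $\hat\Lambda$ is within $C\epsilon$ of the cost \eqref{cost} of the $n$-agent control. The latter is at most $J_n$, because $\phi$ is convex. Lemmas \ref{stab} and \ref{disc} give $V^*\le J_n+C\epsilon$.
\end{proof}

\section{Adjoint equations and the duality theorem}

The objects of this section live on the mean-field base. A \emph{plan} $\pi=(\upsilon,v,\eta,y,z)$ consists of a real number $\upsilon$, a control and arbitrary processes $y,z\in M^2$. Its state $x$ is given by \eqref{fw}, but \eqref{bw} is not imposed. The \emph{true plan} of a control uses the solution $(y,z)$ of \eqref{bw} and $\upsilon=y_0$. A \emph{multiplier} is a process
\[
q_t=q_0+\int_0^t\alpha_s\dd s+\int_0^t\beta_s\dd B_s,\qquad (q_0,\alpha,\beta)\in\mathcal Q:=\R\times M^2\times M^2 .
\]
With all coefficients evaluated along the plan, define
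\begin{equation}\label{Lag}
\cL(\pi,q)=\phi(\upsilon)+q_0\upsilon+E\Big[\int_0^T(\mathsf l-q\mathsf g+\alpha y+\beta z)\dd t+\varphi-q_Th+\sum_j\big(\psi_j(\eta_j)+q_{\tau_j}H_j\eta_j\big)\Big].
\end{equation}
For smooth coefficients, stationarity of $\cL$ in $(\upsilon,y,z)$ is the forward adjoint equation of \cite{CDHW}.

Two plans \emph{agree before $t$} if their processes $(v,y,z)$ coincide a.e.\ on $[0,t)$ and their impulses coincide for $\tau_j<t$. A \emph{rule} is a map $\mathbf q$ from plans to multipliers such that $\mathbf q(\pi)=\mathbf q(\pi')$ on $[0,t]$ whenever $\pi$ and $\pi'$ agree before $t$. In particular $q_0$ does not depend on the plan. Rules are nonanticipating strategies in the sense of Elliott and Kalton \cite{EK}.

\begin{theorem}\label{dual}
Let Assumption {\rm(H)} hold. Then
\begin{equation}\label{main}
V=\inf_\pi\sup_q\cL(\pi,q),\qquad \lim_{n\to\infty}V_n=V^*=\max_{\mathbf q}\inf_\pi\cL(\pi,\mathbf q(\pi)),
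\end{equation}
where the maximum is over rules and is attained. Moreover $-Cn^{-a}\le V_n-V^*\le Cn^{-1/2}$, with $a>0$ depending only on $d$.
\end{theorem}
\begin{proof}
The rate follows from Lemmas \ref{upper} and \ref{lower}.

\emph{Step 1: weak duality.} Take a control on a tree with branch probabilities $p_s$. Its solution defines a plan $\pi^s$ in each branch, with $\upsilon=E[y_0]$. Let $q=(q^s)$ be multipliers that are adapted on the tree and have a common $q_0$. Since $[q,M]=0$, It\^o's formula for $qy$ gives
\begin{equation}\label{ident}
\sum_sp_s\cL(\pi^s,q^s)=J .
\end{equation}
Branches in the same atom of $\F^0_t$ have plans that agree before $t$. So \eqref{ident} applies to $q^s=\mathbf q(\pi^s)$ for every rule, and $\inf_\pi\cL(\pi,\mathbf q(\pi))\le V^*$.

\emph{Step 2: a reply to finitely many plans.} Let $\pi^1,\dots,\pi^m$ be arbitrary plans with positive weights $p_s$ of sum $1$. Let $t(\pi,\pi')$ be the largest $t\le T$ before which two plans agree. For $t<T$, let $\F^0_t$ be generated by the classes of the equivalence relation $t(\pi^s,\pi^{s'})>t$, and let $\F^0_T$ contain all sets. This is a tree. The plans define a control on it and two predictable processes $\tilde y,\tilde z$. Let $(x,y,z)$ be the solution for this control. In each branch, $x$ is the state of the plan.

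Put $\delta y=\tilde y-y$ and $\delta z=\tilde z-z$. Difference quotients give bounded predictable coefficients such that
\[
\delta\mathsf g=g_1\delta y+g_2\overline{\delta y}+g_3\delta z+g_4\overline{\delta z},\qquad \delta\mathsf l=l_1\delta y+l_2\overline{\delta y}+l_3\delta z+l_4\overline{\delta z},
\]
where $\delta\mathsf g,\delta\mathsf l$ are the corresponding changes of $\mathsf g,\mathsf l$. Let $q$ solve the adjoint equation
\begin{equation}\label{adj}
\dd q=\big(qg_1-l_1+\overline{qg_2-l_2}\big)\dd t+\big(qg_3-l_3+\overline{qg_4-l_4}\big)\dd B,\qquad -q_0\in\partial\phi(E[y_0]).
\end{equation}
In each branch this is a linear equation with bounded coefficients. Hence $\|q^s\|_{\mathcal Q}\le R_0$, where $R_0$ depends only on the data. By \eqref{adj},
\[
E\int_0^T(\delta\mathsf l-q\,\delta\mathsf g+\alpha\,\delta y+\beta\,\delta z)\,\dd t=0 .
\]
Also, $E[y_0]$ minimizes $\upsilon\mapsto\phi(\upsilon)+q_0\upsilon$. Comparing with \eqref{ident} for the true solution, we find
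\begin{equation}\label{reply}
\sum_sp_s\cL(\pi^s,q^s)\ge J\ge V^* .
\end{equation}
For $m=1$, \eqref{ident} and the first inequality of \eqref{reply} prove the formula for $V$.

We extend the reply to a rule. For any plan $\pi$, let $s(\pi)$ be the first index that maximizes $t(\pi,\pi^s)$, and set $\mathbf q(\pi)=q^{s(\pi)}$. Since $q$ is adapted and continuous, $q^s=q^{s'}$ on $[0,t(\pi^s,\pi^{s'})]$. In particular $\mathbf q(\pi^s)=q^s$. Suppose that $\pi,\pi'$ agree before $t$. If $\max_st(\pi,\pi^s)\ge t$, then $\pi^{s(\pi)}$ and $\pi^{s(\pi')}$ agree before $t$. Otherwise $t(\pi,\pi^s)=t(\pi',\pi^s)$ for all $s$, so $s(\pi)=s(\pi')$. Thus $\mathbf q$ is a rule.

\emph{Step 3: minimax.} Give the closed ball of radius $R_0$ in $\mathcal Q$ its weak topology. The rules with values in this ball form a closed convex subset $\mathcal R$ of a product of such balls. By Tychonoff's theorem $\mathcal R$ is compact. Let $\mathcal P$ be the convex set of finitely supported probabilities on plans. The function
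\[
\Phi(\mathbf q,p)=\sum_\pi p(\pi)\cL(\pi,\mathbf q(\pi))
\]
is affine in each variable and continuous in $\mathbf q$. For such a function, with $\mathcal R$ compact and convex and $\mathcal P$ convex, the Kneser--Fan theorem \cite{Fan} states that $\max_{\mathcal R}\inf_{\mathcal P}\Phi=\inf_{\mathcal P}\max_{\mathcal R}\Phi$. The right side is at least $V^*$ by Step 2. With Step 1 this proves \eqref{main}.
\end{proof}

\begin{corollary}
Let each agent apply a given control of Problem (MF) to its own noise. Then $J_n-V_n\to0$ if and only if the true plan of this control minimizes $\pi\mapsto\cL(\pi,\mathbf q(\pi))$ for some rule $\mathbf q$.
\end{corollary}
\begin{proof}
By Lemma \ref{upper} and Theorem \ref{dual}, $J_n-V_n\to J-V^*\ge0$. At the true plan, $\cL=J$ for every multiplier. If this plan is a minimizer for some rule, then $J\le V^*$ by \eqref{main}. If $J=V^*$, it is a minimizer for a rule that attains the maximum in \eqref{main}.
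\end{proof}

\section{Classification of recursive costs}

Let $\Gamma(y,\bar y,z,\bar z)$ be $C^1$ with bounded gradient. A \emph{recursive system with aggregator $\Gamma$} is a system satisfying (H) in which
\[
g=\Gamma(y,\bar y,z,\bar z)/\lambda(\cE)+g_0(t,x,\bar x,u,e),\qquad \phi(y)=y,
\]
and $l,f$ do not depend on $(y,\bar y,z,\bar z)$. All remaining data, including $T$ and $d$, are arbitrary. We call $\Gamma$ \emph{consistent} if $V_n\to V$ for every such system.

We also write $\Gamma(p,\bar p)$ with $p=(y,z)$. For a process $\Theta\in M^2\times M^2$, its \emph{weight} is the solution of
\begin{equation}\label{w}
\dd w=\big(\Gamma_yw+\overline{\Gamma_{\bar y}w}\big)\dd t+\big(\Gamma_zw+\overline{\Gamma_{\bar z}w}\big)\dd B,\qquad w_0=1,
\end{equation}
with the derivatives evaluated at $(\Theta,\bar\Theta)$. Put
\[
\mathsf R(\Theta,\Delta)=\Gamma(\Theta+\Delta,\bar\Theta+\bar\Delta)-\Gamma(\Theta,\bar\Theta)-\nabla\Gamma(\Theta,\bar\Theta)\cdot(\Delta,\bar\Delta).
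\]
Let $\Theta=(y,z)$ and $\Theta'=(y',z')$ solve \eqref{bw} with the same forward inputs and terminal values $\xi,\xi'$. Apply It\^o's formula to $wy$ and to $wy'$, take expectations and subtract. This gives
\begin{equation}\label{tangent}
E[y'_0]-E[y_0]=E[w_T(\xi'-\xi)]+E\int_0^Tw\,\mathsf R(\Theta,\Theta'-\Theta)\,\dd t .
\end{equation}
The two computations are separate. Hence \eqref{tangent} remains true if $\Theta'$ solves its equation in a larger filtration in which $B$ is still a Brownian motion.

\begin{lemma}\label{local}
Let $\Gamma$ be consistent. Let $t\ge0$, and let $w$ be the weight of any $\Theta\in M^2\times M^2$ on $[0,t]$ that is adapted to the Brownian filtration $(\F^B_s)$. Let $\vartheta$ be uniform and independent of $\F_t^B$. Let $\Theta^\circ$ and $\Delta^\circ=(\Delta^\circ_y,\Delta^\circ_z)$ be bounded and $\F^B_t\vee\sigma(\vartheta)$-measurable, with $E[\Delta^\circ_y|\F^B_t]=0$ if $t>0$. Then
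\[
E[w_t\,\mathsf R(\Theta^\circ,\Delta^\circ)]\le0 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} Fix any horizon $T$. For Brownian data $\xi\in L^2$ and $r\in M^2$, let $\Psi(\xi,r)$ be the initial value of the mean-field BSDE with terminal value $\xi$ and generator $\Gamma+r$. It is Lipschitz in $(\xi,r)$. We claim that it is concave in $\xi$.

By density, it suffices to prove midpoint concavity for bounded Lipschitz functions $\xi^0,\xi^1$ of $(B_{s_1},\dots,B_{s_k})$, and for an adapted step process $r$ with values of this kind. Take the state $x_t=(B_{t\wedge s_1},\dots,B_{t\wedge s_k},x'_t)$, with $U=[0,1]$, $x_0'=0$ and
\[
\dd x'_t=\frac{\one_{\{t>T-\delta\}}}{\delta\lambda(\cE)}\int_\cE u^{\rm c}\,\dd\lambda\;\dd t .
\]
Choose $g_0(t,x_t)=r_t/\lambda(\cE)$ and $l=f=0$. Let $\iota$ be $\bar x'_T$ clipped to $[0,1]$, and take
\[
h=(1-\iota)\xi^0+\iota\xi^1,\qquad \varphi=-\Psi\big((1-\iota)\xi^0+\iota\xi^1,r\big),
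\]
where $\varphi$ is viewed as a function of the number $\iota$. This system satisfies (H), and every control of Problem (MF) has cost $0$. By consistency and Lemma \ref{upper}, every control on a tree has cost at least $0$.

Now reveal a fair coin with values $0,1$ at $T-\delta$, and use its value as the control. Just before $T-\delta$, the backward state is the average of the solutions with terminal values $\xi^0$ and $\xi^1$. As $\delta\to0$ it tends to $\frac12(\xi^0+\xi^1)$ in $L^2$. The cost therefore tends to $\Psi(\frac12(\xi^0+\xi^1),r)-\frac12\Psi(\xi^0,r)-\frac12\Psi(\xi^1,r)$. This proves the claim.

\emph{Step 2.} By \eqref{tangent} and dominated convergence, the G\^ateaux derivative of $\Psi(\cdot,r)$ at $\xi$ is $w_T$. Concavity and \eqref{tangent} then give
\begin{equation}\label{intR}
E\int_0^Tw\,\mathsf R(\Theta,\Delta)\,\dd s\le0
\end{equation}
whenever $\Theta$ is a solution for some $(\xi,r)$ and $\Delta=(\Delta_y,\Delta_z)$ satisfies
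\[
\dd\Delta_y=-\big[\Gamma(\Theta+\Delta,\bar\Theta+\bar\Delta)-\Gamma(\Theta,\bar\Theta)\big]\dd s+\Delta_z\dd B .
\]
We solve this equation forward, with arbitrary $\Delta_y(0)\in\R$ and $\Delta_z\in M^2$. A pair $(y,z)$ is a solution for some $(\xi,r)$ as soon as $y-\int z\,\dd B$ is absolutely continuous with derivative in $M^2$. Such pairs are dense in $M^2\times M^2$. Moreover $w$, $\Delta_y$ and $\mathsf R$ depend continuously on $\Theta$ in $M^2$. Thus \eqref{intR} holds for every Brownian $\Theta\in M^2\times M^2$.

\emph{Step 3.} Take $T=t+\delta$, and realize $\vartheta$ as a function of $B_{t+\delta^3}-B_t$. Let $\Delta_y(0)=E\Delta_y^\circ$ and $\Delta_z=0$ before $t$. On $(t,t+\delta^3]$ let $\Theta=0$, and let $\Delta_z$ be the integrand that represents $\Delta^\circ_y-E[\Delta^\circ_y|\F^B_t]$. Afterwards let $\Theta=\Theta^\circ$ and $\Delta_z=\Delta^\circ_z$. The interval $[0,t+\delta^3]$ contributes $O(\delta^{3/2})$ to \eqref{intR}. On the remaining interval, $w-w_t$ and $\Delta-\Delta^\circ$ tend to $0$ in $L^2$, uniformly in time. Divide by $\delta$ and let $\delta\to0$.
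\end{proof}

\begin{theorem}\label{class}
A $C^1$ aggregator $\Gamma$ with bounded gradient is consistent if and only if it is concave on $\R^4$ and one of the following holds.
\begin{itemize}
\item[\rm(a)] $\Gamma$ does not depend on $\bar z$ and is nondecreasing in $\bar y$.
\item[\rm(b)] $\Gamma=\alpha y+\beta z+\Gamma_0(\bar y,\bar z)$ for some constants $\alpha,\beta$.
\item[\rm(c)] $\Gamma=\beta(z-\theta\bar z)+\Gamma_0(y,\bar y)$ for some $\beta\in\R$ and $\theta\in(0,1)$, and for all $y,y',\bar y$,
\[
(1-\theta)\,\partial_{\bar y}\Gamma_0(y,\bar y)\ge\theta\big(\partial_y\Gamma_0(y,\bar y)-\partial_y\Gamma_0(y',\bar y)\big).
\]
\end{itemize}
In these cases $|V_n-V|\le Cn^{-a}$ for every recursive system with aggregator $\Gamma$.
\end{theorem}
\begin{proof}
For $\theta\in[0,1]$ consider the following conditions, required for all $p,p',\bar p$:
\begin{equation}\label{Ctheta}
\begin{aligned}
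&\theta\,\Gamma_z(p',\bar p)+\Gamma_{\bar z}(p,\bar p)=0,\\
&\theta\big(\Gamma_y(p',\bar p)-\Gamma_y(p,\bar p)\big)+(1-\theta)\Gamma_{\bar y}(p,\bar p)\ge0 .
\end{aligned}
\end{equation}
For $\theta=0$ they are equivalent to (a). For $\theta>0$ the first one says that $\Gamma_z$ depends only on $\bar p$. Since $\Gamma$ is Lipschitz in $\bar p$ uniformly in $z$, this derivative is a constant $\beta$, and then $\Gamma_{\bar z}=-\theta\beta$. So for $0<\theta<1$ the conditions are equivalent to (c). For $\theta=1$ they force $\Gamma_y$ to be constant as well, and they imply (b).

\emph{Sufficiency.} Take a control on a tree, with backward solution $\Theta$ and weight $w$. Let $\Theta'$ be the solution when the whole branch is revealed at time $0$. The forward state and the forward costs do not change. The new cost is an average of costs of Problem (MF), so it is at least $V$. By \eqref{tangent}, it suffices to show that $E\int w\mathsf R\,\dd t\le0$. Then $V\le V^*$, and Theorem \ref{dual} gives convergence with the stated rate.

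Concavity gives $\mathsf R\le0$. In case (b), $\mathsf R$ depends only on the means, and $\dd\bar w=(\alpha+\Gamma_{\bar y})\bar w\,\dd t$. Hence $\overline{w\mathsf R}=\bar w\mathsf R\le0$. In cases (a) and (c), fix a branch and put $\tilde w=w-\theta\bar w$, so that $w=\tilde w+\frac\theta{1-\theta}\overline{\tilde w}$. The equality in \eqref{Ctheta} turns \eqref{w} into
\[
\dd\tilde w=\Big(\Gamma_y\tilde w+\int_{\Omega^1}\mathsf k(\omega,\omega')w(\omega')P(\dd\omega')\Big)\dd t+\Gamma_z\tilde w\,\dd B,\qquad \tilde w_0=1-\theta .
\]
Here $\mathsf k$ is the left side of the inequality in \eqref{Ctheta} at $p'=\Theta(\omega)$, $p=\Theta(\omega')$ and $\bar p=\bar\Theta$. It is bounded and nonnegative. Picard iteration in the integral term preserves nonnegativity, by variation of constants. So $\tilde w\ge0$ and $w\ge0$.

\emph{Necessity, Step 1: concavity.} In Lemma \ref{local} let $\Theta^\circ=p$ on $\{\vartheta<\frac12\}$ and $\Theta^\circ=2\bar p-p$ elsewhere. For $A\in\F^B_t$ let $\Delta^\circ$ equal $p'\one_A$ on $\{\vartheta<\frac14\}$, $-p'\one_A$ on $\{\frac14\le\vartheta<\frac12\}$, and $0$ elsewhere. We get
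\begin{equation}\label{sign}
E[w_t\one_A]\,\big(\Gamma(p+p',\bar p)+\Gamma(p-p',\bar p)-2\Gamma(p,\bar p)\big)\le0 .
\end{equation}
Taking $t=0$ shows that $\Gamma(\cdot,\bar p)$ is concave. In particular the limits $\varsigma_j=\lim_{s\to\infty}\partial_{p_j}\Gamma(se_j,0)$ exist for the unit vectors $e_1,e_2$.

For $t=0$, Lemma \ref{local} says that $\mathcal G(\Theta)=E\,\Gamma(\Theta,E\Theta)$ lies below its tangents. So $\mathcal G$ is concave on bounded random vectors. On a fixed partition, let $\Theta^\epsilon(p,\bar p)$ take the value $p$ with probability $1-4\epsilon$, and each of the four values
\[
\big(\epsilon^{-2}+\epsilon^{-1}(\bar p_j-p_j)\big)e_j,\qquad -\epsilon^{-2}e_j\qquad(j=1,2)
\]
with probability $\epsilon$. This vector is affine in $(p,\bar p)$ and has mean $\bar p-4\epsilon p$. As $\epsilon\to0$,
\[
\mathcal G(\Theta^\epsilon(p,\bar p))-\mathcal G(\Theta^\epsilon(0,0))\longrightarrow\Gamma(p,\bar p)-\Gamma(0,0)+\sum_j\varsigma_j(\bar p_j-p_j).
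\]
The limit is concave, and hence so is $\Gamma$.

If $\Gamma(\cdot,\bar p)$ is affine for every $\bar p$, its slope does not depend on $\bar p$ by the Lipschitz property, and (b) holds. Otherwise \eqref{sign} shows that $w_t\ge0$ for every $t$ and every Brownian $\Theta$. We assume this from now on.

\emph{Necessity, Step 2: the weight of a small group.} Let $(p,p',\bar p)$ be a deterministic step function of time. Take disjoint events $A_1,A_2\in\F^B_\delta$ of probability $\epsilon$. Let $\Theta=0$ up to time $\delta$. Afterwards let $\Theta=p'$ on $A_1$ and $\Theta=p$ off $A_1\cup A_2$, and on $A_2$ choose the value that makes $E\Theta=\bar p$. Since $w$ is bounded in $L^2$, each expectation $E[w\nabla\Gamma]$ equals $\nabla\Gamma(p,\bar p)E[w]+O(\sqrt\epsilon)$ after time $\delta$.

Let $\delta\to0$ and then $\epsilon\to0$. Then $E[w_t]$ tends to $\exp\int_0^t(\Gamma_y+\Gamma_{\bar y})(p,\bar p)\,\dd s$. By stability of linear equations, the law of $w_t/E[w_t]$ given $A_1$ tends to that of $\varrho_t$, where $\varrho_0=1$ and
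\begin{equation}\label{rho}
\begin{aligned}
\dd\varrho={}&\big[\big(\Gamma_y(p',\bar p)-\Gamma_y(p,\bar p)\big)\varrho+\Gamma_{\bar y}(p,\bar p)(1-\varrho)\big]\dd t\\
&+\big[\Gamma_z(p',\bar p)\varrho+\Gamma_{\bar z}(p,\bar p)\big]\dd B .
\end{aligned}
\end{equation}
Hence $\varrho_t\ge0$.

Let $\theta\in[0,1]$ be the infimum of $\operatorname{ess\,inf}\varrho_t$ over all $t\ge0$ and all step functions. Fix a constant triple $(p,p',\bar p)$. It can be appended to any step function. By the Markov property and continuity in the initial point, the solution of \eqref{rho} for this triple stays in $[\theta,\infty)$ when it starts in the support of any $\varrho_t$. By continuity again, so does the solution started at $\theta$. For that solution, $(\varrho_s-\theta)/\sqrt s$ has a centered Gaussian limit as $s\to0$. The limit is nonnegative, so the diffusion coefficient vanishes at $\theta$. Since $E\varrho_s\ge\theta$, the drift at $\theta$ is nonnegative. These are the conditions \eqref{Ctheta}.
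\end{proof}

\begin{remark}\rm
i) A concave utility corresponds to a convex aggregator of the cost. Among these, only the affine ones are consistent. For instance, the smooth ambiguity penalty $\sqrt{1+z^2}$ is not. The proof of necessity uses only systems with a drift control and no jump or impulse terms.

ii) Family (c) is not contained in the other two, and its bound is sharp. The concave aggregator $z-\frac12\bar z+\kappa\bar y-\sqrt{1+y^2}$ is consistent exactly when $\kappa\ge2$.
\end{remark}

\section{Application to systems with closed mean equations}

\noindent\textbf{Assumption (M).}

$\bullet$ There are no impulses, $\cE$ is finite, $U$ is compact and convex, and $\phi(y)=-q_0y$ for some $q_0\in\R$.

$\bullet$ $b,\gamma,g,l,f,h,\varphi$ are bounded, uniformly continuous and independent of $t$, and depend on the state only through $(\bar x,\bar y)$.

$\bullet$ $b,\gamma,g$ are affine in $u$, and $l,f$ are convex in $u$.

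\medskip Nothing beyond (H) is asked of $\sigma$ and $c$. The Hamiltonian has a continuous part and a jump part:
\[
\mathcal H(\bar x,q,p,\bar y)=\int_\cE\min_{u\in U}\{p\cdot b+l-qg\}\,\dd\lambda+\int_\cE\min_{u\in U}\{p\cdot\gamma+f\}\,\dd\lambda .
\]

\begin{theorem}\label{HJ}
Let Assumptions {\rm(H)} and {\rm(M)} hold. Then $\lim_nV_n=W(0,x_0,q_0)$, where $W$ is the unique continuous viscosity solution of
\begin{equation}\label{pde}
\partial_tW+\mathcal H(\bar x,q,\nabla_{\bar x}W,-\partial_qW)=0,\qquad W(T,\bar x,q)=\varphi(\bar x)-qh(\bar x).\end{equation}
\end{theorem}
\begin{proof}
On a tree, replacing $v$ by $\bar v$ leaves $(\bar x,\bar y)$ unchanged and does not increase the cost. So we may use controls that are deterministic in each branch, for which
\[
\dot{\bar x}=\mathsf b(\bar x,v),\qquad \bar y_t=E\Big[h(\bar x_T)+\int_t^T\mathsf g(\bar x,\bar y,v)\dd s\,\Big|\,\F^0_t\Big].
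\]
Let $W(t,\bar x,q)$ be the tree value of this system started at $(t,\bar x)$, with $\phi(y)=-qy$. Then $V^*=W(0,x_0,q_0)$. We have $|\bar y|\le Y:=\sup|h|+T\sup|\mathsf g|$, so $W$ is $Y$-Lipschitz in $q$.

Let $\ell>0$ be a Lipschitz constant of $\mathsf l$ and $\mathsf g$. For $Q_0>0$ put $Q(t)=(1+Q_0)e^{\ell t}-1$, and let $|q|<Q(t)$. Repeat the three steps of the proof of Theorem \ref{dual} with deterministic plans $(v,\bar y)$ satisfying $|\bar y|\le Y$, and with deterministic multipliers started at $q$. The adjoint equation gives $|\dot q_s|\le\ell(1+|q_s|)\le Q'(s)$. So we may replace the ball by the convex weakly compact set $\{|\dot q_s|\le Q'(s)\}$. This identifies $W$ with the value of the game
\[
\dot{\bar x}=\mathsf b(\bar x,v),\quad \dot q=Q'\alpha,\qquad \int_t^T(\mathsf l-q\mathsf g+Q'\alpha\bar y)\,\dd s+\varphi(\bar x_T)-q_Th(\bar x_T),
\]
in which the minimizer chooses $(v,\bar y)$ and the maximizer chooses $\alpha\in[-1,1]$ by a nonanticipating strategy. No trajectory leaves $|q|\le Q(T)$, so we may truncate $q$ in the payoff outside this interval.

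For compact control sets and bounded, uniformly continuous data that are Lipschitz in the state, Evans and Souganidis \cite{ES} show that this value is a Lipschitz viscosity solution of the Isaacs equation with the $\min\max$ Hamiltonian. At the gradient $(p,p_q)$, this Hamiltonian is
\[
\min_{v,\,|\bar y|\le Y}\big\{p\cdot\mathsf b+\mathsf l-q\mathsf g+Q'(t)|\bar y+p_q|\big\}.
\]
Test functions satisfy $|p_q|\le Y$, and $\mathsf l-q\mathsf g$ is $Q'(t)$-Lipschitz in $\bar y$. So the minimum is attained at $\bar y=-p_q$. As $Q_0$ is arbitrary, $W$ solves \eqref{pde} everywhere.

Finally, $\mathcal H$ is $C(1+|q|)$-Lipschitz in the gradient, and locally Lipschitz in $(\bar x,q)$ with a constant $C(1+|q|+|p|)$. Under these bounds continuous viscosity solutions are unique without any growth condition; see \cite{Is} and \cite[Chapter III]{BC}.
\end{proof}

We finish with an example. It has the forward dynamics and the effective control cost of the second example in \cite{CDHW}. Let $U=[-1,1]$, $\kappa>0$, $x_0=0$ and
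\begin{gather*}
\dd x_t=\int_\cE u\,\lambda(\dd e)\dd t+\int_\cE u\,N(\dd t,\dd e)-\int_\cE u\,\tilde N(\dd t,\dd e),\qquad y_t=E[\bar x_T|\F_t],\\
J=E\Big[\int_0^T\!\!\int_\cE u^2\lambda(\dd e)\dd t+2\int_0^T\!\!\int_\cE u^2N(\dd t,\dd e)+\kappa\int_0^T\bar y_t^2\,\dd t-|\bar x_T|\Big].
\end{gather*}
Here $\dot x=\int(u^{\rm c}+u^{\rm j})\dd\lambda$. The states are bounded, so (H) holds after modifying $\bar y^2$ outside a bounded set. By Cauchy--Schwarz, a mean speed $\omega_t=\dot{\bar x}_t$ costs at least $c_0\omega_t^2$ per unit time, where
\[
c_0=\frac2{3\lambda(\cE)}\ \text{ (progressive)},\qquad c_0=\frac3{4\lambda(\cE)}\ \text{ (predictable)}.
\]
Equality is attained within $U$ when $|\omega_t|\le1/(2c_0)$. With $F(\tau)=c_0/\tau+\kappa\tau$, we claim that
\begin{equation}\label{ex}
V=-\frac1{4F(T)},\qquad \lim_nV_n=-\frac1{4\min_{0<\tau\le T}F(\tau)} .
\end{equation}

Consider a tree with dates $0=s_0<s_1<\dots$. Let $\Pi_0=E[\,\cdot\,|\F^0_0]$, and let $\Pi_k$, $k\geq1$, be the successive martingale-difference projections. Put $D_k=\Pi_k\bar x_T=\int_{s_k}^T\Pi_k\omega_t\,\dd t$, which vanishes if $s_k=T$. Summing over $s_k<T$, orthogonality gives
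\[
E\int_0^T\omega_t^2\dd t\ge\sum_k\frac{ED_k^2}{T-s_k},\qquad E\int_0^T\bar y_t^2\dd t=\sum_k(T-s_k)ED_k^2,\qquad E|\bar x_T|\le\Big(\sum_kED_k^2\Big)^{1/2}.
\]
Hence $J\ge-1/(4\min_kF(T-s_k))$. This gives both lower bounds in \eqref{ex}. For the upper bounds, wait until $T-\tau$, toss a fair coin for the direction, and move at the speed $1/(2\tau F(\tau))\le1/(2c_0)$. The cost is $-1/(4F(\tau))$. For $\tau=T$ no coin is needed.

So $V_n\to V$ if and only if $\kappa T^2\le c_0$. Beyond this horizon the limit stays at $-1/(8\sqrt{c_0\kappa})$, whereas $V\to0$ as $T\to\infty$. In the range $\frac23<\kappa\lambda(\cE)T^2\le\frac34$, the mean-field problem is the correct limit for predictable controls and not for progressive ones.

\begin{remark}\rm
The rules in Theorem \ref{dual} cannot be replaced by fixed multipliers. In this example, average $\cL(\cdot,q)$ over the two cheapest plans with $\upsilon=y=z=0$ and constant speeds $\pm1/(2c_0)$. This gives $\sup_q\inf_\pi\cL\le-T/(4c_0)$. Thus for $\kappa T^2>c_0$,
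\[
\sup_q\inf_\pi\cL<\lim_nV_n<\inf_\pi\sup_q\cL .
\]
\end{remark}

\section{Conclusion}

Under Assumption (H), the optimal cost of a large forward-backward population converges to the value of a game against a nonanticipating adjoint process. For recursive costs with a $C^1$ Lipschitz aggregator, this value equals the mean-field value for all forward data exactly in the three concave cases of Theorem \ref{class}. Under Assumption (M) it is given by a Hamilton--Jacobi equation. We have not optimized the exponent $a$. Random impulse dates, costs with quadratic growth in $z$ and fully coupled systems are not covered.

\appendix
\section{Proof of Lemma \ref{stab}}

The bar is an $L^p$ contraction. The usual Picard iteration, with Kunita's and Gronwall's inequalities, therefore gives existence, uniqueness and the moment bounds for \eqref{fw}. It also gives $\sup_t\|x_t-\hat x_t\|_2\le C\sup_t\|r^x_t\|_2$.

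For \eqref{bw}, subtract the bounded adapted process $\sum_{\tau_j\le t}H_j\eta_j$ from $y$ and $\hat y$. This removes the impulses. On an interval $[s,s']$ put
\[
\|(y,z)\|_{*,p}=\Big\|\sup_{[s,s']}|y|\Big\|_p+\Big\|\Big(\int_s^{s'}z^2\dd t\Big)^{1/2}\Big\|_p .
\]
For square-integrable data $(\xi,F)$, let $Y_t=E[\xi+\int_t^{s'}F\,\dd\tau|\F_t]$, and let $\int Z\,\dd B+M$ be the Kunita--Watanabe decomposition of its martingale part. For every $p>1$, the Doob and Burkholder--Davis--Gundy inequalities give
\[
\|(Y,Z)\|_{*,p}+\big\|([M]_{s'}-[M]_s)^{1/2}\big\|_p\le C_p\Big\||\xi|+\int_s^{s'}|F|\,\dd t\Big\|_p .
\]
If $s'-s\le1$, a change $(\delta y,\delta z)$ in the arguments of $\mathsf g$ satisfies
\[
\Big\|\int_s^{s'}|\delta\mathsf g|\,\dd t\Big\|_p\le C\sqrt{s'-s}\;\|(\delta y,\delta z)\|_{*,p}.
\]
So the Picard map is a contraction on intervals whose length depends only on $p$ and the data. Patching finitely many intervals gives existence, uniqueness and the moment bounds. It also shows that perturbing the terminal value by $\xi$ and the generator by $F$ changes the solution by at most $C_p\||\xi|+\int|F|\dd t\|_p$ in the norm $\|\cdot\|_{*,p}$.

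Now let $\hat\Lambda$ be an $\varepsilon$-solution and take $p=3/2$. Let $(Y,Z)$ be as above on $[0,T]$, for the data $h(\hat x_T,\bar{\hat x}_T)$ and $\mathsf g(\hat\Lambda,\bar{\hat\Lambda})$. By the definition of the residual, $Y_t=\hat y_t-E[r^y_t|\F_t]$, and $z'-Z$ is the $B$-integrand of the martingale $E[r_0^y|\F_t]$. Hence
\[
\sup_t\|Y_t-\hat y_t\|_p+\Big\|\int_0^T|Z-\hat z|\,\dd t\Big\|_p\le C\varepsilon .
\]
Together with the forward estimate, this shows that $(Y,Z)$ solves \eqref{bw} with perturbations of size at most $C\varepsilon$. The perturbation bound finishes the proof. \qed

\end{document}
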